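# How Large Does the Hidden Network Need to Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In influence maximization under partial visibility, a known graph is attached to a hidden network, which is one of $M$ candidates. We ask whether a candidate that meets the visible graph at $t$ nodes can be replaced by a small node-weighted network with the same effect, up to relative error $\epsilon$, on every seed set in every visible graph. We study the independent cascade model on arbitrary directed graphs. When influence is counted up to a deadline $\tau$, we show that $\mathrm{poly}(t,\tau,1/\epsilon)$ nodes suffice. Without a deadline, $\tilde O(t^6/(\epsilon\eta)^2)$ nodes suffice, provided that the replacement may perform anywhere between the candidate and a copy whose arc odds are multiplied by $1-\eta$. Neither bound depends on the size of the candidate or on its probabilities, and both cover arbitrarily small activation probabilities. In contrast, uncertainty cannot be compressed: for $M$ up to $2^{\Omega(t)}$, a summary of $M$ candidates may need $\Omega(Mt^2)$ bits.**

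*Keywords*: Influence Maximization, Partial Visibility, Vertex Sparsification, Network Reliability.

## I. Introduction

An agent that seeds a message in a social network often sees only a small part of it. Eshghi et al. [1] model this by a visible graph, which contains all possible seeds, and a hidden part drawn from $M$ known candidates. Each candidate is described in full, although it may be enormous and meet the visible graph at only a few nodes. The reverse reachable (RR) sets sampled in [1] summarize the candidates, but only for one fixed visible graph. Yet the visible graph is the part that the agent sees changing, and the part that it may be able to change.

We therefore ask whether each candidate can be replaced, once and for all, by a network whose size is governed by the number $t$ of nodes at which it is attached. The difficulty is that a visible graph can route a cascade through the hidden part many times. Suppose that the hidden part consists of $t/2$ disjoint links, each live with probability $1/2$. A visible graph can chain these links and place a large audience at the end. The spread then depends on an event of probability $2^{-t/2}$, which polynomially many samples will almost certainly miss.

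We obtain the following results for the independent cascade model, allowing the replacement to have weighted nodes. With a deadline $\tau$, every hidden network has a $(1\pm\epsilon)$ replacement of size $\mathrm{poly}(t,\tau,1/\epsilon)$ (Theorem 2). Without a deadline, size $\tilde O(t^6/(\epsilon\eta)^2)$ suffices if we tolerate a relative change of $\eta$ in the hidden arc odds, and the replacement can be found in randomized polynomial time (Theorem 3). For the spread in networks of at most $n$ nodes, this tolerance can be dropped at all but a small set of transmission levels, at the price of logarithmic factors in $n$ (Theorem 4). Finally, the cost of storing $M$ candidates is at least linear in $M$ in the worst case, for $M$ up to $2^{\Omega(t)}$ (Theorem 5). The main new tool is Lemma 2, which bounds the importance of a hidden arc in all visible graphs at once.

## II. Related Work

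### A. Summaries of Influence Networks

The classical problem is due to Kempe et al. [2]. RR sets [3], [4] lead to nearly linear algorithms for it, recently with running time independent of the budget [5]. RR sets, reachability sketches [6] and the sample bounds for cascades with a deadline [7] all concern one fixed network.

Other work shrinks the network itself, by deleting arcs [8] or merging nodes [9], [10], without a worst-case size bound in terms of a boundary. The effect of errors in the arc probabilities is studied in [11]. This effect can be large, so the tolerance $\eta$ in Theorem 3 is a real relaxation.

### B. Networks with Terminals

For minimum cuts, our question is that of mimicking networks [12], whose exact version requires size at least exponential in the number of terminals [13]. For connection probabilities in undirected graphs, sparse backbones [14] and the sparsification step of Feng, Fu and Guo [15] give bounds in terms of the original number of nodes. We know of no earlier relative-error replacement for general probabilistic networks whose size is independent of the original network, with or without a deadline or a tolerance.

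We borrow three ideas. Eliminating unimportant edges by a martingale follows the work of Li and Schild on electrical networks [16]. Our selection of weighted nodes is sensitivity sampling [17]. Integrating Russo's formula [18] to find a parameter value with few pivotal edges is standard in percolation.

## III. System Model

### A. Information Structure

Fix a set $T$ of $t\ge1$ visible nodes, called *terminals*.

- A *hidden network* $H$ is a finite directed graph on $T\cup U$ in which every arc has an end in $U$. Each arc $e$ has a probability $p_e$, and each hidden node $u\in U$ has a weight $w_u\ge0$. The *size* of $H$ is $|U|$.
- A *visible graph* $F$ is any finite directed graph with arc probabilities that contains $T$ and no hidden node. Its nodes have weight 1.

An arc is *random* if $0<p_e<1$ and *sure* if $p_e=1$. In [1], all weights equal 1 and the hidden network is $H_i$ with probability $q_i$, for $i=1,\dots,M$. We need weights because a node of a small replacement must stand for many individuals.

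### B. Influence Model

Each arc is *live* independently with its probability. Fix a deadline $\tau\in\{1,2,\dots\}\cup\{\infty\}$. A set $S$ of visible seeds *influences* a node if a live path of at most $\tau$ arcs leads to it from $S$ in $F\cup H$. The *spread* $\sigma_{F,H}(S)$ is the expected weight of the influenced nodes. With $M$ candidates, the spread is $\sum_iq_i\sigma_{F,H_i}(S)$.

For $\lambda>0$, let $H^\lambda$ be $H$ with the odds of every arc multiplied by $\lambda$:

$$p_e(\lambda)=\frac{\lambda p_e}{1-p_e+\lambda p_e},\qquad \lambda\frac{dp_e(\lambda)}{d\lambda}=p_e(\lambda)\bigl(1-p_e(\lambda)\bigr).\tag{1}$$

Note that $(1-\eta)p_e\le p_e(1-\eta)\le p_e$, where $p_e(1-\eta)$ denotes the value of (1) at $\lambda=1-\eta$.

### C. Problem Statement

**Definition 1.** *For $0<c\le c'$, write $cH\preceq c'H'$ if, for every visible graph and seed set, $cX(H)\le c'X(H')$ for each of the following quantities $X$: the probability that any given visible node is influenced, and the expected weight of the influenced hidden nodes.*

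Adding these inequalities gives $c\,\sigma_{F,H}(S)\le c'\sigma_{F,H'}(S)$.

**Problem 1.** *Given $H$ and $\epsilon$, find a small hidden network $H'$ on the same terminals with $(1-\epsilon)H\preceq H'\preceq(1+\epsilon)H$. In the version with tolerance $\eta$, the first relation is weakened to $(1-\epsilon)H^{1-\eta}\preceq H'$.*

Throughout, $0<\epsilon\le1/2$ and $0<\eta<1$.

## IV. Compressing a Hidden Network

We first reduce Problem 1 to finitely many tests and bound the effect of one arc on all of them (§IV-A). We then eliminate arcs and nodes (§IV-B) and derive the size guarantees (§IV-C).

We use three standard facts about independent arcs.

- *Russo's formula* [18]. For an increasing event $A$, the quantity $p_e\partial_e\Pr[A]$ is the probability that $e$ is live and pivotal for $A$. Here $\partial_e=\partial/\partial p_e$, and $e$ is *pivotal* if changing its state changes whether $A$ occurs.
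- *Harris's inequality* [19]. The probability that several increasing events all occur is at least the product of their probabilities.
- *Reimer's inequality* [20]. A set of arcs *certifies* an event in a configuration if their states force the event. The probability that several arbitrary events have pairwise disjoint certificates is at most the product of their probabilities.

### A. The Importance of a Hidden Arc

Put $\gamma=\tau$ if $\tau<\infty$, and $\gamma=1$ otherwise. Below, $\ell$ ranges over $\{1,\dots,\tau\}$ and $i$ over $\{0,\dots,\tau-1\}$. When $\tau=\infty$, all lengths are ignored and each sum over lengths has a single term. Thus each index takes $\gamma$ values.

**Definition 2.** *Let $o,z$ be new nodes. A* template *$D$ is a set of sure arcs of the forms $(o,a)$, $(a,b)$ and $(b,z)$, with $a,b\in T$ and no loops, each having a length in $\{0,\dots,\tau\}$. Arcs of $H$ have length 1. Write $x\leadsto_\ell y$ if $D\cup H$ has a live path of length at most $\ell$ from $x$ to $y$, and $x\leadsto^H_\ell y$ if $H$ has one. The* tests *of $D$ are*

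$$f_D=\Pr[o\leadsto_\tau z],\qquad g_D=\sum_{u\in U}w_u\Pr[o\leadsto_\tau u].$$

There are at most $N:=2(\gamma+2)^{t^2+t}$ tests. Each is nondecreasing and affine in each $p_e$.

**Lemma 1.** *If $0<c\le c'$ and $cf(H)\le c'f(H')$ for every test $f$, then $cH\preceq c'H'$.*

*Proof.* Fix $F$, $S$ and a visible node $v$, and condition on the live arcs of $F$. Let $d$ be the distance along those arcs. Give $(o,a)$, $(a,b)$ and $(b,z)$ the lengths $d(S,a)$, $d(a,b)$ and $d(b,v)$, omitting arcs whose length is infinite or exceeds $\tau$. This defines a template $D$ that does not depend on the hidden network.

The expected influenced hidden weight is $g_D$. If $v$ is influenced within $F$, its probability is 1 under both hidden networks. Otherwise its probability is $f_D$. Averaging over the live arcs of $F$ proves the claim. □

**Definition 3.** *The $t^2\gamma$* basic tests *are*

$$r_{ab\ell}=\Pr[a\leadsto^H_\ell b]\quad(a\ne b),\qquad \rho_{a\ell}=\sum_{u\in U}w_u\Pr[a\leadsto^H_\ell u].$$

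*Let $\mathcal B$ be the family of those that are positive. The* sensitivity *of an arc $e$ of $H$ is*

$$s_e:=\gamma\,p_e(1-p_e)\sum_{r\in\mathcal B}\frac{\partial_er}{r}.\tag{2}$$

The basic tests are indeed tests: take the arc $(o,a)$ with length $\tau-\ell$ and, for $r_{ab\ell}$, the arc $(b,z)$ with length 0. They involve no visible graph, but they control all other tests.

**Lemma 2.** *Every test $f$ and every arc $e$ of $H$ satisfy $p_e(1-p_e)\,\partial_ef\le s_ef$.*

*Proof.* **Step 1:** Fix a template and a target $y\in U\cup\{z\}$. Suppose that $e$ is live and pivotal for $o\leadsto_\tau y$. Take a simple live path from $o$ to $y$ of length at most $\tau$. It must contain $e$.

Cut this path at its terminals, and let $P$ be the piece containing $e$. Then $P$ lies in $H$, starts at a terminal $a$, and ends either at another terminal $b$ or at $y\in U$. Let $\ell$ be the length of $P$, and let $i$ be the length of the path before $P$.

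The arc $e$ is pivotal for the event that $H$ joins the ends of $P$ within $\ell$ steps. Otherwise we could replace $P$ and reach $y$ in time without $e$.

**Step 2:** The event that $e$ is live and pivotal for this last connection is certified by the arcs of $P$ together with all non-live arcs of $H$. Indeed, a configuration that agrees on these arcs contains $P$ and has no new live arc.

The connections before and after $P$ are certified by the arcs of $H$ on the corresponding parts of the path. These arcs are live and outside $P$, so the certificates are pairwise disjoint. Reimer's inequality and Russo's formula give

$$\begin{aligned}p_e\partial_e\Pr[o\leadsto_\tau y]\le{}&\sum_{a\ne b}\ \sum_{i+\ell\le\tau}\Pr[o\leadsto_ia]\,\bigl(p_e\partial_er_{ab\ell}\bigr)\,\Pr[b\leadsto_{\tau-i-\ell}y]\\&+\sum_{a,\ell}\Pr[o\leadsto_{\tau-\ell}a]\;p_e\partial_e\Pr[a\leadsto^H_\ell y].\end{aligned}\tag{3}$$

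The second sum is absent when $y=z$.

**Step 3:** Harris's inequality gives

$$\Pr[o\leadsto_ia]\;r_{ab\ell}\;\Pr[b\leadsto_{\tau-i-\ell}y]\le\Pr[o\leadsto_\tau y],\tag{4}$$

$$\Pr[o\leadsto_{\tau-\ell}a]\;\rho_{a\ell}\le g_D.\tag{5}$$

A basic test $r$ that vanishes contributes nothing, since $0\le p_e\partial_er\le r$.

For $f=f_D$, take $y=z$ in (3) and apply (4). For $f=g_D$, sum (3) over $y\in U$ with weights $w_y$, and apply (4) and (5). As $i$ takes at most $\gamma$ values, both cases yield

$$p_e\partial_ef\le\gamma f\sum_{r\in\mathcal B}\frac{p_e\partial_er}{r}.$$

Multiplying by $1-p_e$ finishes the proof. □

### B. Eliminating Arcs and Nodes

Fix a set $E_0$ of arcs and a number $\kappa\ge\max\{1,\sum_{e\in E_0}s_e\}$. Define

$$m_0:=\bigl\lceil2^{20}\kappa^2\epsilon^{-2}\ln(32N)\bigr\rceil,\qquad C:=12\epsilon^{-2}\ln(32N),$$

$$h_u:=\sum_{a,\ell:\ \rho_{a\ell}>0}\frac{w_u\Pr[a\leadsto^H_\ell u]}{\rho_{a\ell}}.$$

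Algorithm 1 evaluates $s_e$ in the current network at each step, and evaluates all the $h_u$ at the start of Phase 2. The latitude in its choices will let us use estimates of these quantities.

**Algorithm 1** Compression of a hidden network.

```
Data: H, E_0, κ, ε, τ.
Result: a hidden network H' on the same terminals.
Phase 1: while E_0 contains m > m_0 random arcs do
    pick one of them, e, whose s_e is within κ/m of the smallest;
    draw a uniform sign ξ;
    set p_e ← p_e + ξ·min(p_e, 1 − p_e);
Phase 2: for each hidden node u, independently do
    pick π_u with min(1, C·h_u) ≤ π_u ≤ min(1, 2C·h_u);
    with probability π_u set w_u ← w_u/π_u, otherwise w_u ← 0;
Phase 3: let Q consist of T, the ends of all random arcs,
    and the hidden nodes of positive weight;
    keep Q and the random arcs, and rebuild the sure paths
    between nodes of Q as in the proof of Theorem 1.
```

**Lemma 3.** *With probability at least $13/16$, Phase 1 changes every test by a factor between $\exp(-\epsilon)$ and $\exp(\epsilon)$. Its expected number of steps is at most $2|E_0|$.*

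*Proof.* Arcs of probability zero never change, so tests that are initially zero remain zero. We consider only the other tests. Let $p^j$ be the probability vector after $j$ steps, and let $n_j$ be its number of random arcs in $E_0$.

**Step 1:** Each step moves $p_e$ to 0 or 1 with probability at least $1/2$. Hence the expected number of steps spent at any value of $n_j$ is at most 2. This proves the second claim. It also gives $\mathbb E\sum_jn_j^{-2}\le2/m_0$, where the sum is over all steps taken. By Markov's inequality, with probability at least $15/16$,

$$\sum_jn_j^{-2}\le32/m_0.\tag{6}$$

**Step 2:** With $\mathcal B$ taken at $p^0$, define

$$\Psi(p):=\gamma\sum_{r\in\mathcal B}\sum_{e\in E_0}\frac{p_e(1-p_e)\,\partial_er(p)}{r(p^0)}.$$

As a function of one coordinate $p_{e'}$, the terms with $e\ne e'$ are affine and the terms with $e=e'$ are concave. Thus $\Psi(p^j)$ is a nonnegative supermartingale, and $\Psi(p^0)\le\kappa$. By the maximal inequality, with probability at least $15/16$,

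$$\Psi(p^j)\le16\kappa\quad\text{for all }j.\tag{7}$$

**Step 3:** Let $J$ be the first index at which the phase ends, or $\Psi(p^J)>16\kappa$, or some test has left the range claimed in the lemma. For $j<J$, the current sensitivities on $E_0$ sum to at most $\exp(\epsilon)\Psi(p^j)\le27\kappa$. The chosen arc therefore has $s_e\le32\kappa/n_j$.

Fix a test $f$. Since $f$ is affine in $p_e$, the step multiplies it by $1+\xi_jy_j$, where

$$0\le y_j=\min(p_e,1-p_e)\frac{\partial_ef}{f}\le2s_e\le\frac{64\kappa}{n_j}\le\frac12$$

by Lemma 2. The value $y_j$ is determined before $\xi_j$ is drawn. When (6) holds,

$$\sum_{j<J}y_j^2\le V:=\frac{2^{17}\kappa^2}{m_0}\le\frac{\epsilon^2}{8\ln(32N)}.$$

**Step 4:** For every real $\theta$, the process $\exp(\theta\sum\xi_jy_j-\frac{\theta^2}2\sum y_j^2)$, stopped at $J$, is a nonnegative supermartingale. Taking $\theta=\pm\epsilon/(2V)$ gives

$$\Pr\Bigl[\Bigl|\sum_{j<J}\xi_jy_j\Bigr|\ge\frac\epsilon2\ \text{ and }\ \sum_{j<J}y_j^2\le V\Bigr]\le2\exp\Bigl(-\frac{\epsilon^2}{8V}\Bigr)\le\frac1{16N}.$$

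So with probability at least $13/16$, both (6) and (7) hold and this event occurs for no test. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, every test then satisfies

$$\bigl|\ln f(p^J)-\ln f(p^0)\bigr|\le\epsilon/2+V<\epsilon.$$

Neither of the last two stopping conditions holds at $J$. Hence $J$ is the end of the phase. □

**Lemma 4.** *With probability at least $14/16$, Phase 2 changes every test by a factor between $\exp(-\epsilon)$ and $\exp(\epsilon)$, and leaves at most $32Ct\gamma$ hidden nodes of positive weight.*

*Proof.* We have $\sum_uh_u\le t\gamma$, so the bound on the number of nodes fails with probability at most $1/16$. The tests $f_D$ do not depend on the weights.

For $g_D$, cut a simple path to $u$ at its last terminal. Reimer's inequality and (5) give

$$w_u\Pr[o\leadsto_\tau u]\le\sum_{a,\ell}\Pr[o\leadsto_{\tau-\ell}a]\,w_u\Pr[a\leadsto^H_\ell u]\le h_ug_D.$$

The new value of $g_D$ is therefore a sum of independent nonnegative terms with total mean $g_D$, and each nonconstant term is at most $g_D/C$. By the Chernoff bound, its relative error exceeds $\epsilon/2$ with probability at most $2\exp(-\epsilon^2C/12)=1/(16N)$. A union bound over the tests completes the proof. □

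Lemmas 3 and 4 combine into a size bound in terms of the total sensitivity.

**Theorem 1.** *Suppose that at most $m_1$ random arcs lie outside $E_0$. With probability at least $11/16$, Algorithm 1 returns a network $H'$ with $\exp(-2\epsilon)H\preceq H'\preceq\exp(2\epsilon)H$ and size*

$$O\bigl(\gamma m_1+\gamma(\kappa^2+t\gamma)\,\epsilon^{-2}\log N\bigr).$$

*Proof.* When both lemmas succeed, $|Q|\le t+2(m_0+m_1)+32Ct\gamma$. Phase 3 keeps $Q$ and the random arcs, and rebuilds the rest as follows.

If $\tau=\infty$, add a sure arc $(x,y)$ for all distinct $x,y\in Q$ such that a path of sure arcs led from $x$ to $y$. If both are terminals, subdivide this arc by a hidden node of weight zero.

If $\tau<\infty$, attach to each $x\in Q$ a sure path $x=x_0,x_1,\dots,x_{\tau-1}$ through new hidden nodes of weight zero. Add a sure arc $(x_{j-1},y)$ whenever the distance from $x$ to $y\in Q$ along sure arcs was $j\in\{1,\dots,\tau\}$.

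For every state of the random arcs, the first construction preserves reachability within $Q$, and the second preserves all distances up to $\tau$ within $Q$. Hence no test changes. The size is at most $\gamma|Q|+t^2$, and Lemma 1 gives the claim. □

### C. Size Guarantees

It remains to bound $\kappa$. A deadline does so directly.

**Theorem 2.** *For $\tau<\infty$, every hidden network $H$ has a replacement $H'$ of size $O(t^6\tau^7\epsilon^{-2}\log(\tau+2))$ with $(1-\epsilon)H\preceq H'\preceq(1+\epsilon)H$.*

*Proof.* All live pivotal arcs for a connection lie on any one path that realizes it, so there are at most $\tau$ of them. By Russo's formula, $\sum_ep_e\partial_er\le\tau r$ for each of the $t^2\tau$ basic tests. Thus $\sum_es_e\le t^2\tau^3$. Apply Theorem 1 with all arcs in $E_0$ and with $\epsilon/6$ in place of $\epsilon$. □

Without a deadline, the total sensitivity can be large. It is, however, a derivative with respect to $\lambda$. We add a few arcs that barely affect $H$ but confine every basic test to a short range as $\lambda$ decreases. The derivative must then be small for most $\lambda$.

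**Theorem 3.** *For $\tau=\infty$, every hidden network $H$ has a replacement $H'$ of size $O\bigl(t^6\epsilon^{-2}\eta^{-2}\log^2(t/\epsilon)\bigr)$ with*

$$(1-\epsilon)H^{1-\eta}\preceq H'\preceq(1+\epsilon)H.$$

*With probability at least $1/2$, it can be found using a number of arithmetic operations and random draws polynomial in $1/\epsilon$, $1/\eta$ and the numbers of nodes and arcs of $H$.*

*Proof.* **Step 1:** Put $\delta=\epsilon/t^2$. For each basic test $r$, fix a number $\hat r\in[r(H)/2,\,r(H)]$. Define $t^2$ *floor pieces*:

- For terminals $a\ne b$, a two-arc path from $a$ to $b$ through a new hidden node of weight zero. Its first arc has probability $\delta\hat r_{ab}$ and its second arc is sure.
- For each terminal $a$, a sure arc from $a$ to a new hidden node of weight $\delta\hat\rho_a$.

Let $G^\lambda$ be $H^\lambda$ together with these pieces, which do not vary with $\lambda$.

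**Step 2:** We claim that every test satisfies $f(G^1)\le\exp(\epsilon)f(H)$. Add the pieces to $H$ one at a time. The probabilities in this step refer to the network just before an addition, whose basic tests are at least those of $H$.

If a new path from $a$ to $b$ creates the connection $o\leadsto y$ for an old node $y$, then it is live, and $o\leadsto a$ and $b\leadsto y$ have disjoint certificates in the old network. By Reimer's inequality and (4), $\Pr[o\leadsto y]$ increases by at most

$$\delta\hat r_{ab}\Pr[o\leadsto a]\Pr[b\leadsto y]\le\delta\Pr[o\leadsto y].$$

A new weighted node increases $g_D$ by $\delta\hat\rho_a\Pr[o\leadsto a]\le\delta g_D$, by (5), and leaves $f_D$ unchanged. Each piece thus multiplies each test by at most $1+\delta$, which proves the claim.

By monotonicity and Lemma 1, for $1-\eta\le\lambda\le1$,

$$H^{1-\eta}\preceq G^\lambda\preceq\exp(\epsilon)H.\tag{8}$$

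**Step 3:** For $\lambda\le1$, the floor pieces and Step 2 show that every basic test satisfies

$$\tfrac\delta2\,r(H)\le r(G^\lambda)\le2\,r(H).$$

In particular, $\mathcal B$ does not depend on $\lambda$. Let $E_0$ be the set of arcs of $H$, and let $\kappa(\lambda)$ be their total sensitivity in $G^\lambda$. By (1) and (2),

$$\kappa(\lambda)=\lambda\frac{d}{d\lambda}\sum_{r\in\mathcal B}\ln r(G^\lambda).\tag{9}$$

Therefore

$$\int_{1-\eta}^1\kappa(\lambda)\,d\lambda\le\int_{1-\eta}^1\kappa(\lambda)\frac{d\lambda}\lambda\le t^2\ln(4/\delta).$$

With probability at least $15/16$, a uniform $\lambda\in[1-\eta,1]$ has $\kappa(\lambda)\le\kappa:=16t^2\ln(4/\delta)/\eta$. Apply Theorem 1 to this $G^\lambda$, with $m_1\le t^2$ and $\log N=O(t^2)$. By (8),

$$\exp(-2\epsilon)H^{1-\eta}\preceq H'\preceq\exp(3\epsilon)H.$$

Replacing $\epsilon$ by $\epsilon/6$ proves existence.

**Step 4:** Feng, Fu and Guo [15, Theorem 1] give a fully polynomial randomized approximation scheme for the probability that one node reaches another in a directed graph with independent arcs. Every basic test is such a probability or a nonnegative combination of them. The scheme thus supplies the $\hat r$ and the $\pi_u$.

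To estimate $s_e$, write $\partial_er=r|_{p_e=1}-r|_{p_e=0}$. Each of these two terms is at most 1 after multiplication by $p_e(1-p_e)/r$. A small relative error $\zeta$ in the reliabilities therefore causes additive error $O(t^2\zeta)$ in $s_e$. A suitable $\zeta=\Theta(1/(t^2|E_0|))$ makes this error at most $\kappa/(2m)$, and the arc with the smallest estimate is then a valid choice.

Abort Phase 1 if it exceeds $32|E_0|$ steps, and amplify the estimates so that all are accurate with probability $15/16$. The choice of $\lambda$, the abort and the estimates each contribute at most $1/16$ to the failure probability. Theorem 1 contributes at most $5/16$. □

For the spread in networks of bounded order, most transmission levels need no tolerance.

**Theorem 4.** *Let $\tau=\infty$ and $n\ge t$, and let the hidden nodes of $H$ have total weight at most $n$. There is a set $Z\subset(0,\infty)$ with $\int_Zd\lambda/\lambda\le\eta$ such that the following holds. For each $\lambda\notin Z$, some $H'$ of size $O\bigl(t^6\epsilon^{-2}\eta^{-2}\log^2(n/\epsilon)\bigr)$ satisfies*

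$$|\sigma_{F,H'}(S)-\sigma_{F,H^\lambda}(S)|\le\epsilon\,\sigma_{F,H^\lambda}(S)$$

*for all visible graphs $F$ with at most $n$ nodes and all seed sets $S$.*

*Proof.* Build $G^\lambda$ as before, but replace every floor probability $\delta\hat r_{ab}$ and floor weight $\delta\hat\rho_a$ by $\delta':=\epsilon/(2nt^2)$. The pieces add at most $t(t-1)\delta'\cdot2n+t\delta'\le\epsilon$ to any spread. This is a relative error of at most $\epsilon$, because a nonempty seed set has spread at least 1.

Every basic test of $G^\lambda$ lies in $[\delta',n+1]$. Hence (9) gives

$$\int_0^\infty\kappa(\lambda)\frac{d\lambda}\lambda\le B:=t^2\ln\frac{n+1}{\delta'}.$$

Let $Z=\{\lambda:\kappa(\lambda)>B/\eta\}$. For $\lambda\notin Z$, apply Theorem 1 to $G^\lambda$ with $\kappa=B/\eta$. Running the argument with $\epsilon/6$ gives the claim. □

Since the spread is linear in the prior, the candidates of [1] can be compressed separately.

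**Corollary 1.** *Suppose that each of $M$ candidates has at most $t$ terminals, and replace each one using Theorem 2 or, if $\tau=\infty$, Theorem 3. For every visible graph, prior and budget, an $\alpha$-approximate seed set for the compressed instance has true spread at least $\alpha(1-2\epsilon)\,\mathrm{OPT}$. For $\tau<\infty$, $\mathrm{OPT}$ is the true optimum. For $\tau=\infty$, it is the optimum for the candidates $H_i^{1-\eta}$.*

## V. Uncertainty Cannot Be Compressed

The compressed instance still has $M$ candidates. For a fixed visible graph, the sample bounds of [1] do not generally grow with $M$, so one might hope to remove this factor too. This is impossible when all visible graphs must be served.

**Theorem 5.** *Let $d\ge2$, $t=4d+1$, $1\le M\le\binom d{\lfloor d/2\rfloor}$ and $t\le\tau\le\infty$. There is a family of instances, each with $M$ equally likely candidates on $O(Mt^2)$ unit-weight nodes and only sure arcs, with the following properties.*

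1. *Any encoding that determines the spread of every single seed in every visible graph within a factor of 2 needs $\Omega(Mt^2)$ bits for some instance.*
2. *For some instance, any mixture of hidden networks with this accuracy has $\Omega(Mt^2/\log(Mt))$ candidates, hidden nodes and arcs in total, even with arbitrary real parameters.*

All arcs are sure, so a tolerance on the odds does not help.

*Proof.* **Step 1:** The terminals are $a_j,b_j,x_j,y_j$ for $j\in[d]$, and one further terminal $c$. Fix distinct sets $I_1,\dots,I_M\subset[d]$ of size $h=\lfloor d/2\rfloor$. An instance is specified by arbitrary relations $R_1,\dots,R_M\subseteq[d]^2$, that is, by $L=Md^2$ bits.

Candidate $i$ has a two-arc path from $a_j$ to $b_j$ for each $j\in I_i$, and one from $x_j$ to $y_l$ for each $(j,l)\in R_i$. Each path has its own hidden middle node. In addition, $c$ has arcs to $5Mn_0$ hidden leaves, where $n_0=t+d+d^2$.

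**Step 2:** To read whether $(j,l)\in R_i$, write $I_i=\{i_1,\dots,i_h\}$. Take the visible graph on $T$ with the sure arcs

$$(b_{i_1},a_{i_2}),\ \dots,\ (b_{i_{h-1}},a_{i_h}),\quad(b_{i_h},x_j),\quad(y_l,c),$$

and seed $a_{i_1}$. In candidate $i'$, the cascade reaches $c$ exactly when $I_i\subseteq I_{i'}$ and $(j,l)\in R_{i'}$. The inclusion forces $i'=i$. The leaves are then reached in $3h+4\le t$ steps.

The spread is thus at least $5n_0$ if $(j,l)\in R_i$, and at most $n_0$ otherwise. Comparing a factor-2 estimate with $9n_0/4$ recovers the bit. All $2^L$ instances therefore need different encodings, which proves the first claim.

**Step 3:** Suppose that every instance has an accurate mixture with at most $s\le L$ candidates, hidden nodes and arcs in total. There are $(s+t)^{O(s)}$ choices for the underlying graphs. For each choice, the $L$ spreads of Step 2 are polynomials of degree at most $s$ in at most $s$ real parameters.

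By Warren's theorem [21], $L\ge s$ polynomials of degree at most $\Delta$ in $s$ variables have $O(\Delta L/s)^s$ strict sign patterns. Applying this to the spreads minus $9n_0/4$ gives $2^L\le(L+t)^{O(s)}$, which proves the second claim. □

## VI. Conclusions and Future Work

Under independent cascades, with either a deadline or a small tolerance on the arc odds, a hidden network of any size can be replaced by a weighted network of size polynomial in its boundary, the inverse accuracy parameters and the deadline, if any. One replacement serves all visible graphs and seed sets. The number of candidates, on the other hand, is an unavoidable cost in the worst case.

We have not settled Problem 1 in the worst case when there is neither a deadline nor a tolerance. For the spread, Theorem 4 confines the difficulty to a small set of transmission levels, at which the basic tests change sharply. Our exponents and constants are also far too large for practice, and a wide gap separates them from the $\Omega(t^2)$ bits needed for a single candidate. Finally, Lemma 2 relies on independent arcs, so the linear threshold model would need a different argument.

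## References

[1] S. Eshghi, S. Maghsudi, V. Restocchi, S. Stein, and L. Tassiulas, "Efficient influence maximization under network uncertainty," in *INFOCOM Workshops*, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *SIGKDD*, 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014.

[4] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *SIGMOD*, 2015.

[5] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[6] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck, "Sketch-based influence maximization and computation: Scaling up with guarantees," in *CIKM*, 2014.

[7] G. Sadeh, E. Cohen, and H. Kaplan, "Sample complexity bounds for influence maximization," in *ITCS*, 2020.

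[8] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, and A. Ukkonen, "Sparsification of influence networks," in *SIGKDD*, 2011.

[9] M. Purohit, B. A. Prakash, C. Kang, Y. Zhang, and V. S. Subrahmanian, "Fast influence-based coarsening for large networks," in *SIGKDD*, 2014.

[10] N. Ohsaka, T. Sonobe, S. Fujita, and K. Kawarabayashi, "Coarsening massive influence networks for scalable diffusion analysis," in *SIGMOD*, 2017.

[11] X. He and D. Kempe, "Stability of influence maximization," arXiv:1501.04579, 2015.

[12] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *Journal of Computer and System Sciences*, vol. 57, 1998.

[13] R. Krauthgamer and I. Rika, "Mimicking networks and succinct representations of terminal cuts," in *SODA*, 2013.

[14] S. Chechik, Y. Emek, B. Patt-Shamir, and D. Peleg, "Sparse reliable graph backbones," *Information and Computation*, vol. 210, 2012.

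[15] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523, 2026.

[16] H. Li and A. Schild, "Spectral subspace sparsification," in *FOCS*, 2018.

[17] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *SODA*, 2010.

[18] L. Russo, "On the critical percolation probabilities," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 56, 1981.

[19] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[20] D. Reimer, "Proof of the van den Berg–Kesten conjecture," *Combinatorics, Probability and Computing*, vol. 9, 2000.

[21] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.
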